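# The number of equality constraints in standard-form reformulations of SDP with an upper bound and related problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A slack matrix converts a semidefinite program (SDP) with bounds $0\preceq X\preceq U$ on an $n\times n$ variable to standard form. The price is $n(n+1)/2$ equality constraints, each of which adds a row to the Schur complement matrix. We ask whether a reformulation with a larger matrix variable can do with fewer. With a variable of order $2^n$, one extra constraint suffices. We prove that, for fixed $\epsilon>0$ and large $n$, every objective-independent reformulation of order at most $\exp(n^{1-\epsilon})$ needs $\Omega(n^2)$ constraints. This holds for every instance with $U\succ0$, at most $n^2/4$ equations, and a feasible point between $\delta U$ and $(1-\delta)U$ for a fixed $\delta>0$. It persists when the bounds are relaxed by a constant factor. Dually, a linear matrix inequality of such order needs $\Omega(n^2)$ auxiliary variables to approximate the nuclear norm ball within a constant factor. For the constraints $X\succeq0$, $X\bullet(UXU)\le1$ with $U\succ0$, we prove the lower bound $\Omega(n^2/\log^4N)$ at order $N$.

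**Keywords:** semidefinite programming, upper bound constraints, Schur complement, semidefinite lifts, nuclear norm, Gaussian width

**AMS subject classification:** 90C22, 90C25, 52A23, 60B20

## 1 Introduction

We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices and $\mathcal S^n_+$ for the positive semidefinite ones. Our subject is the problem

$$\min\{C\bullet X: X\in\Phi\},\qquad \Phi=\{X\in\mathcal S^n:\ \mathcal A(X)=b,\ \ 0\preceq X\preceq U\},\tag{1}$$

where $\mathcal A:\mathcal S^n\to\mathbb R^{m_0}$ is linear, $U\succ0$, and $C\bullet X=\mathrm{Tr}(C^TX)$.

Toh, Tütüncü and Todd [18] developed special interior-point linear algebra for (1), and for SDPs with the quadratic term $\frac12X\bullet(UXU)$. Their reason was that the usual conversions to standard form add about $n^2/2$ equations, which makes the Schur complement matrix very large. This leaves open whether the cost belongs to the problems or only to the usual conversions.

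To make the question precise, we say that a nonempty convex set $K$ has an *$(m,N)$-formulation* if

$$K=\{\pi(Z):\ Z\in\mathcal S^N_+,\ \ \mathcal B(Z)=a\},\tag{2}$$

where $\mathcal B:\mathcal S^N\to\mathbb R^m$ is linear, $m\ge1$, and $\pi$ is affine. Every linear objective over $K$ then gives a standard SDP with an $m\times m$ Schur complement matrix. A formulation of $\Phi$ may depend on $\mathcal A$, $b$ and $U$ in any way, but not on $C$.

A dimension count does not bound $m$. Indeed, $\Phi$ has an $(m_0+1,2^n)$-formulation. For the vector bounds $0\le x_i\le1$ there is also a gradual trade-off: about $n/L$ equations suffice if we accept $2^L$ variables for each of them.

We show that matrix bounds admit no such trade-off. Suppose that $m_0\le n^2/4$ and that some $\bar X\in\Phi$ satisfies $\delta U\preceq\bar X\preceq(1-\delta)U$. For fixed $\epsilon\in(0,1]$ and $\delta>0$, and for large $n$, every $(m,N)$-formulation of $\Phi$ satisfies

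$$\log N\le n^{1-\epsilon}\quad\Longrightarrow\quad m\ge c\,\delta^4\epsilon^2n^2,\tag{3}$$

where $c>0$ is an absolute constant (Theorem 5.1). Thus the slack formulation, of order $2n$, uses the least possible number of equations up to a constant factor, even among formulations of order $\exp(n^{1-\epsilon})$.

We derive (3) from a general inequality: a subset of the spectral norm ball that has a formulation with few equations and moderate order has small Gaussian width. The proof starts from the dual certificates of the inequalities $\pm u^TXv\le1$. The sum of the two certificates lies in a space of dimension at most $m$. When $m\ll n^2$, this sum can be only weakly correlated with $uu^T$ and $vv^T$, and we turn this fact into a moment bound for a Gaussian matrix of order $N$. The main work is to avoid losing a power of $\log N$.

Section 2 gives examples and reviews earlier work. Section 3 records what we need from duality, and Section 4 proves the width inequality. Section 5 applies it to (1) and to the nuclear norm. Section 6 treats the quadratic term by a separate argument.

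Our notation is as follows. The symbol $\|\cdot\|_2$ stands for the Euclidean or the spectral norm, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. We set $\mathbb B=\{X\in\mathbb R^{n\times n}:\|X\|_2\le1\}$. We identify $\mathbb R^{n\times n}$ with $\mathbb R^n\otimes\mathbb R^n$, so that $uv^T$ becomes $u\otimes v$. The Gaussian width of a bounded set $K\subset\mathbb R^{n\times n}$ is $w(K)=\mathbb E\sup_{X\in K}G\bullet X$, where $G$ has independent standard normal entries. For a square matrix $A$, the $j$-fold Kronecker sum is

$$\Gamma_j(A)=\sum_{i=1}^j I^{\otimes(i-1)}\otimes A\otimes I^{\otimes(j-i)}.$$

Logarithms are natural, and $c,c_0,c_1,\dots$ are positive absolute constants.

## 2 Examples and existing work

The form (2) covers all semidefinite-quadratic-linear programs with no change in $m$. A product of semidefinite cones of total order $N$ is the image of $\mathcal S^N_+$ under extraction of diagonal blocks. A free variable is a difference of two nonnegative ones. The second-order cone in $\mathbb R^s$ is the image of $\mathcal S^s_+$ under $Z\mapsto(\mathrm{Tr}\,Z,2Z_{12},\dots,2Z_{1s})$. Note also that an affine image of $K$ inherits an $(m,N)$-formulation.

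The following constructions show that a lower bound on $m$ must restrict $N$. They are essentially known. Part (b) goes back to Coleman [7], and part (c) combines additive compound matrices (see [16]) with the majorization technique of [3].

**Proposition 2.1** *(a) For each positive integer $L$, the box $[0,1]^n$ has a formulation with $m=\lceil n/L\rceil$ and $N\le2^Lm$.*

*(b) The set $\{X\in\mathcal S^n:0\preceq X\preceq I\}$ has a $(1,2^n)$-formulation. Hence a nonempty $\Phi$ has an $(m_0+1,2^n)$-formulation.*

*(c) The set $\{X\in\mathcal S^n_+:\|X\|_F\le1\}$ has an $(n+1,2^n+n)$-formulation.*

**Proof.** For (a), split the coordinates into groups of size at most $L$. The cube belonging to each group is the image of a simplex with at most $2^L$ vertices.

Let $C\in\mathcal S^n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its $k$th additive compound $C^{[k]}$ is symmetric of order $\binom nk$, depends linearly on $C$, and has largest eigenvalue $\lambda_1+\dots+\lambda_k$. Here $C^{[0]}=0$. Let $\pi_k$ be the adjoint of $C\mapsto C^{[k]}$, and consider $X=\sum_k\pi_k(Z_k)$ with $Z_k\succeq0$.

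Under the constraint $\sum_{k=0}^n\mathrm{Tr}\,Z_k=1$, the maximum of $C\bullet X$ is $\sum_i\max(\lambda_i,0)$. This is the support function of the first set in (b). A congruence and the equations $\mathcal A(X)=b$ then give $\Phi$.

For (c), use $k=1,\dots,n$ and a second-order cone variable $(x_0,x)$. Impose $x_0=1$ and $x_i=\sum_{k\ge i}\mathrm{Tr}\,Z_k$ for $i\ge 1$. The maximum of $C\bullet X$ is now

$$\max\Big\{\sum_i x_i\lambda_i:\ x_1\ge\dots\ge x_n\ge0,\ \|x\|_2\le1\Big\}=\Big(\sum_i\max(\lambda_i,0)^2\Big)^{1/2},$$

which is the support function of the set in (c). Since the sets involved are compact and convex, their support functions determine them. □

Representations of the form (2) are known as semidefinite lifts; see Gouveia, Parrilo and Thomas [11] and the survey [9]. Most lower bounds concern the order $N$. Examples are the results of Lee, Raghavendra and Steurer [14] and of Kothari and Lin [13] on combinatorial problems, and of Li and Shu [15] on the Euclidean ball. Averkov [2] bounds the order of the largest block. These measures do not detect the difficulty with (1), for which $N=2n$ is available.

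The closest result we know is due to Saunderson, Parrilo and Willsky [17]. They prove that an exact description of the nuclear norm ball by a linear matrix inequality *without* auxiliary variables has minimum order $2^n$. At the other extreme is Fazel's description [10], of order $2n$ with about $n^2$ auxiliary variables. We know of no earlier lower bound between these extremes. Corollary 5.1 shows that the order must still be $\exp(n^{1-o(1)})$ when $o(n^2)$ auxiliary variables and a constant-factor error are allowed.

For polytopes, the number of auxiliary variables was studied by Conforti, Di Summa and Faenza [8]. They show that a polynomial-size linear formulation of the convex hull of two polytopes can require a number of additional variables that is linear in the dimension.

## 3 Dual certificates of a formulation

Let $K$ be bounded and given by (2). Write $h(C)=\sup_{X\in K}C\bullet X$, and let $\pi_0$ be the linear part of $\pi$.

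Choose a feasible $Z_0$ of maximum rank. Its range contains the range of every feasible $Z$. Restricting to that range increases neither $m$ nor $N$, so we assume that $Z_0\succ0$. Define

$$\mathcal Y=\mathrm{range}(\mathcal B^T),\qquad \ell(Y)=Y\bullet Z_0,\qquad \mathcal D=\{Y\in\mathcal Y:\ Y\succeq0,\ \ell(Y)\le1\}.$$

Then $\mathcal D$ is compact and convex, and its dimension is at most $m$. For $Y\in\mathcal Y$ we have $Y\bullet Z=\ell(Y)$ at every feasible $Z$.

For a positive semidefinite $\bar T$, *scaling by $\bar T$* means the map $H\mapsto\bar T^{-1/2}H\bar T^{-1/2}$. We use the pseudoinverse if $\bar T$ is singular.

Part (a) below is the duality step behind the factorization theorem of [11]. We keep track of the space $\mathcal Y$, since this is where $m$ enters.

**Lemma 3.1** *(a) There is a measurable map $C\mapsto S(C)\succeq0$, bounded on bounded sets, such that*

$$S(C)+\pi_0^T(C)\in\mathcal Y,\qquad S(C)\bullet Z=h(C)-C\bullet\pi(Z)\quad\text{for all feasible }Z.$$

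*(b) There is $T_0\in\mathcal D$ such that $T\preceq(m+1)T_0$ for all $T\in\mathcal D$.*

*(c) Let $0\preceq\bar T\in\mathcal Y$, and let $H$ be symmetric with range contained in that of $\bar T$. Then $H\bullet Z\le\ell(\bar T)\,\|\bar T^{-1/2}H\bar T^{-1/2}\|_2$ for all feasible $Z$.*

**Proof.** (a) The problem of maximizing $C\bullet\pi(Z)$ is strictly feasible and has a finite value. Its dual therefore attains the same value, and any optimal dual slack matrix has the two stated properties. Choosing the one of least Frobenius norm gives a semialgebraic, hence measurable, map. Boundedness follows by taking $Z=Z_0$.

(b) Let $T_0$ be the centroid of $\mathcal D$. By the Minkowski–Radon theorem [5], $T_0+(T_0-T)/m\in\mathcal D$ for every $T\in\mathcal D$. In particular, this matrix is positive semidefinite.

(c) We have $H\preceq\|\bar T^{-1/2}H\bar T^{-1/2}\|_2\,\bar T$ and $\bar T\bullet Z=\ell(\bar T)$. □

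## 4 Formulations of subsets of the spectral norm ball

Throughout this section $K\subset\mathbb B$ has an $(m,N)$-formulation, $n$ exceeds a suitable absolute constant, and

$$\frac{16\log\log n}{\log n}\le\epsilon\le1,\qquad \log N\le n^{1-\epsilon}.\tag{4}$$

Until Theorem 4.1 we also assume that $m<n^2$. We put

$$\omega=n^\epsilon\ \ge\ \log^{16}n,\qquad \eta=\frac{\sqrt m}{n}+\omega^{-1/8}.$$

### 4.1 Certificates for rank-one objectives

Let $u,v$ be independent and uniform on the unit sphere of $\mathbb R^n$, and let $z=u\otimes v$. Then $\mathbb E\,zz^T=n^{-2}I$. Define the random matrices

$$T=\tfrac12\big(S(-z)+S(z)\big),\qquad D=\tfrac12\big(S(-z)-S(z)\big).$$

Since $K\subset\mathbb B$, we have $h(\pm z)\le1$. Hence

$$T\in\mathcal D,\qquad -T\preceq D\preceq T.\tag{5}$$

For feasible $Z$ we have $D\bullet Z=z\bullet\pi(Z)-\beta$, where $\beta=(h(z)-h(-z))/2$ does not depend on $Z$. Set

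$$\mathcal L(C)=n^2\,\mathbb E[(C\bullet z)D],\qquad X_0=n^2\,\mathbb E[\beta z].$$

The map $\mathcal L$ is linear, and

$$\mathcal L(C)\bullet Z=C\bullet(\pi(Z)-X_0)\quad\text{for all feasible }Z.\tag{6}$$

Next we use the dimension of $\mathcal Y$. With $A_1=uu^T-I/n$, $A_2=vv^T-I/n$ and $A_3=nA_1\otimes A_2$, we have

$$n\,zz^T=\tfrac1nI+A_1\otimes I+I\otimes A_2+A_3.\tag{7}$$

Expand $T=\sum_kt_k(u,v)Y_k$ in a basis of $\mathcal Y$. For $i=1,2,3$, let $\mathcal P_i$ be the orthogonal projection onto the span of the matrices $\mathbb E[t_kA_i]$, and let $Q_i=\mathcal P_i(A_i)$. Each $\mathcal P_i$ has rank at most $m$. Moreover $\mathbb E[t_kQ_i]=\mathcal P_i(\mathbb E[t_kA_i])=\mathbb E[t_kA_i]$, and so

$$\mathbb E[T\otimes\Psi(A_i)]=\mathbb E[T\otimes\Psi(Q_i)]\quad\text{for every linear map }\Psi.\tag{8}$$

On the space of traceless symmetric matrices, $A_1$ and $A_2$ have covariance $\sigma I$, where $\sigma=2/(n(n+2))$. On the tensor square of that space, $A_3$ has covariance $n^2\sigma^2I$. Also, the squares of the elements of an orthonormal basis of $\mathcal S^n$ sum to $\frac{n+1}2I$. It follows that

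$$\mathbb E\|Q_i\|_F^2\le\frac{4m}{n^2}\quad(i=1,2,3),\qquad \mathbb E\,Q_i^2\preceq\sigma\,\frac{n+1}2I\preceq\frac1nI\quad(i=1,2).\tag{9}$$

Let $\mathcal F\subset\mathbb R^n\otimes\mathbb R^n$ be spanned by the eigenvectors of $\mathbb E\,Q_3^2$ with eigenvalues at most $4/n^2$. The trace of $\mathbb E\,Q_3^2$ is at most $4m/n^2$, so

$$\mathrm{codim}\,\mathcal F\le m,\qquad \mathbb E\|Q_3x\|_2^2\le\frac4{n^2}\quad\text{for all unit }x\in\mathcal F.\tag{10}$$

We now choose a scaling. Let

$$\tau=\eta+\|Q_1\|_F+\|Q_2\|_F+\|Q_3\|_F,\qquad \bar T=T_0+\eta^{-1}\,\mathbb E[\tau T].$$

Then $\eta\le\tau\le2n$. By (9) we have $\mathbb E\tau\le7\eta$, and therefore $\ell(\bar T)\le8$. By (5) and Lemma 3.1(b), the ranges of $T$, $D$ and $\mathcal L(C)$ lie in that of $\bar T$.

From now on, $T$, $D$ and $\mathcal L(C)$ denote these matrices *after scaling by $\bar T$*. The formula defining $\mathcal L$, the inequalities $-T\preceq D\preceq T$, and the identity (8) all remain valid. Since $m+1\le n^2$, we now have

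$$T\preceq n^2I,\qquad \mathbb E[\tau T]\preceq\eta I,\qquad \mathbb E\,T\preceq I.\tag{11}$$

Finally, (6) and Lemma 3.1(c) give

$$C\bullet(X-X_0)\le8\,\|\mathcal L(C)\|_2\quad\text{for all }X\in K\text{ and all }C.\tag{12}$$

### 4.2 Expected Kronecker sums

We need to bound $\mathbb E[T\otimes\Gamma_j(Q_i)]$ for $j$ as large as $\log N$. By (11), each of the $j$ summands has norm at most $\eta$, but the resulting bound $j\eta$ is too weak. We show that the whole sum contributes only $O(\eta/\epsilon)$. The intuition comes from monogamy of entanglement (see, for example, [6]), although we use no result from that theory.

The first lemma rests on the standard relation between Kronecker powers and the growth of matrix products; compare Blondel and Nesterov [4].

**Lemma 4.1** *Let $A$ be a bounded random symmetric matrix and $j$ a positive integer. Then*

$$\|\mathbb E\,A^{\otimes j}\|_2\le\sup_{\|x\|_2=1}\mathbb E\|Ax\|_2^j.$$

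**Proof.** Let $\gamma$ be the right-hand side and $d$ the order of $A$. Let $M_k$ be a product of $k$ independent copies of $A$. Conditioning on one factor at a time gives $\mathbb E\|M_kx\|_2^j\le\gamma^k$ for every unit vector $x$. Since $\mathbb E\,A^{\otimes j}$ is symmetric,

$$\|\mathbb E\,A^{\otimes j}\|_2^k=\|\mathbb E\,M_k^{\otimes j}\|_2\le\mathbb E\|M_k\|_2^j\le d^{j/2}\sum_{i=1}^d\mathbb E\|M_ke_i\|_2^j\le d^{1+j/2}\gamma^k.$$

Take $k$th roots and let $k\to\infty$. □

**Lemma 4.2** *There is $c_0>0$ such that, for $Q\in\{Q_1,Q_2\}$ and every unit vector $x$,*

$$\mathbb E\exp\big(c_0n\,(|x^TQx|+\|Qx\|_2^2)\big)\le2.$$

**Proof.** By symmetry, consider $Q=Q_1$. It suffices to show that $n\|Qx\|_2^2$ and $n\,x^TQx$ are subexponential with absolute constants.

The range of $\mathcal P_1$ consists of traceless matrices, so $Q=\mathcal P_1(uu^T)$. Hence $u\mapsto\|Qx\|_2$ is 2-Lipschitz. By (9), its mean is at most $n^{-1/2}$. Concentration on the sphere [20, Section 5.1] shows that $\sqrt n\|Qx\|_2$ is subgaussian with an absolute constant, which is the first claim.

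Next, $x^TQx=u^TBu$, where $B=\mathcal P_1(xx^T)$ is traceless and $\|B\|_F\le1$. Write $u=g/\|g\|_2$ with $g$ standard Gaussian, so that $n\,u^TBu=\mathbb E[g^TBg\mid u]$. The variable $g^TBg$ has the law of $\sum_i\beta_i(g_i^2-1)$ with $\sum_i\beta_i^2\le1$, and is therefore subexponential with an absolute constant. Jensen's inequality gives the second claim. □

**Proposition 4.1** *Let $1\le j\le2n/\omega$ and $\kappa=72\eta/\epsilon$. For every unit vector $\psi\in\mathbb R^N\otimes\mathcal F^{\otimes j}$,*

$$\psi^T\,\mathbb E\big[T\otimes\Gamma_j(n\,zz^T)\big]\,\psi\le\kappa.$$

**Proof.** We insert (7), and use (8) to replace each $A_i$ by $Q_i$. By (11), the first term of (7) contributes at most $j/n\le2\eta$.

*The second and third terms.* Let $Q\in\{Q_1,Q_2\}$. After reordering tensor factors, it suffices to bound the largest eigenvalue of $\mathbb E[T\otimes\Gamma_j(Q)]$. Define the random number $\lambda=(\log\omega)/(4\tau)$. For all real $s$ we have

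$$\lambda s\le4\log n+n^{-4}e^{\lambda s}.$$

Apply this to $\Gamma_j(Q)$, noting that $e^{\lambda\Gamma_j(Q)}=(e^{\lambda Q})^{\otimes j}$. Since $T\preceq n^2I$ and $1/\lambda\le8n$, we obtain

$$T\otimes\Gamma_j(Q)\preceq\frac{16}\epsilon\,\tau T\otimes I+\frac8n\,I\otimes(e^{\lambda Q})^{\otimes j}.\tag{13}$$

Now $\|2\lambda Q\|_2\le\frac12\log\omega$, so Taylor's theorem gives $e^{2\lambda Q}\preceq I+2\lambda Q+2\lambda^2\sqrt\omega\,Q^2$. For a unit vector $x$, it follows that

$$\|e^{\lambda Q}x\|_2^j\le\exp\big(j\lambda\,|x^TQx|+j\lambda^2\sqrt\omega\,\|Qx\|_2^2\big).$$

Because $\tau\ge\omega^{-1/8}$, the two coefficients satisfy

$$j\lambda\le n\,\omega^{-7/8}\log\omega,\qquad j\lambda^2\sqrt\omega\le n\,\omega^{-1/4}\log^2\omega.$$

Both are at most $c_0n$ for large $n$, as $\omega\ge\log^{16}n$. Lemmas 4.1 and 4.2 then give $\|\mathbb E(e^{\lambda Q})^{\otimes j}\|_2\le2$. By (11) and (13), each of the two terms contributes at most $16\eta/\epsilon+16/n\le32\eta/\epsilon$.

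*The last term.* Let $W$ be the compression of $Q_3$ to $\mathcal F$, and let $|W|=(W^2)^{1/2}$. Since $\psi\in\mathbb R^N\otimes\mathcal F^{\otimes j}$, it suffices to bound $\mathbb E[T\otimes\Gamma_j(|W|)]$. Set $r=\lceil4/\epsilon\rceil\le5/\epsilon$. We claim that numbers $\xi_1,\dots,\xi_j\in[0,\tau]$ with sum $s$ satisfy

$$s\le r\tau+\eta^{1-r}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}\xi_{i_1}\cdots\xi_{i_r},\tag{14}$$

where the sum runs over ordered tuples. This is clear if $s\le r\tau$. Otherwise, sum successively over $i_r,\dots,i_2$. Each step gives a factor of at least $s-(r-1)\tau\ge\eta$, and the final sum over $i_1$ gives $s$.

The $j$ summands of $\Gamma_j(|W|)$ commute and have eigenvalues in $[0,\tau]$, so (14) applies to them. Together with (11), it yields

$$\big\|\mathbb E[T\otimes\Gamma_j(|W|)]\big\|_2\le r\eta+n^2\eta^{1-r}j^r\,\big\|\mathbb E|W|^{\otimes r}\big\|_2.\tag{15}$$

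Fix a unit vector $x\in\mathcal F$. The vector $f(u,v)=Q_3x=n\,\mathcal P_3(uu^T\otimes vv^T)\,x$ is a polynomial that is homogeneous of degree two in each of $u$ and $v$. For a polynomial $f$ of degree four in standard Gaussian variables, hypercontractivity [12, Chapter 5] states that

$$(\mathbb E\|f\|_2^r)^{1/r}\le(r-1)^2\,(\mathbb E\|f\|_2^2)^{1/2}.$$

The vector case follows from the scalar case by Minkowski's inequality.

The same inequality holds for $f(u,v)$. Indeed, if $u=g/\|g\|_2$ and $v=g'/\|g'\|_2$, then $f(g,g')=\|g\|_2^2\|g'\|_2^2f(u,v)$. The scalar factor is independent of $(u,v)$, and its $L^r$ norm is at least its $L^2$ norm.

Since $\||W|x\|_2=\|Wx\|_2\le\|Q_3x\|_2$, Lemma 4.1 and (10) now give $\|\mathbb E|W|^{\otimes r}\|_2\le(2r^2/n)^r$. By (4), $4r^2\le100/\epsilon^2\le\log^2n\le\omega^{1/8}$. Hence the last term in (15) is at most

$$\eta n^2\Big(\frac{2r^2j}{n\eta}\Big)^r\le\eta n^2\big(4r^2\omega^{-7/8}\big)^r\le\eta n^2\omega^{-3r/4}\le\eta.$$

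So (15) is at most $6\eta/\epsilon$. The four contributions add up to at most $(2+32+32+6)\eta/\epsilon=\kappa$. □

### 4.3 The Gaussian width of $K$

Let $G$ be a standard Gaussian $n\times n$ matrix independent of $(u,v)$, and let $G_{\mathcal F}$ be its orthogonal projection onto $\mathcal F$. For a function of $G$, let $\partial_z$ denote the derivative in the direction $z$.

Proposition 4.1 can be read as a bound on derivatives of polynomials. The idea of testing a small SDP with matrix polynomials of low degree also appears in [14].

**Lemma 4.3** *Let $R$ be an $N\times N$ matrix whose entries are polynomials in $G_{\mathcal F}$ of degree at most $2n/\omega$. Then*

$$\mathbb E\,\mathrm{Tr}\big((\partial_zR)^T\,T\,\partial_zR\big)\le\frac\kappa n\,\mathbb E\|R\|_F^2.$$

**Proof.** It suffices to treat one column $f$ of $R$. Write its Hermite expansion [12] as $f=\sum_jI_j(\psi_j)$. Here $j\le2n/\omega$, the tensor $\psi_j\in\mathbb R^N\otimes\mathcal F^{\otimes j}$ is symmetric in its last $j$ factors, and $I_j(\psi_j)$ is the associated Wick polynomial.

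Terms of different degrees are orthogonal, and $\mathbb E[I_j(\psi)^TI_j(\psi')]=j!\,\psi^T\psi'$. Moreover $\partial_zI_j(\psi)=jI_{j-1}(\psi\cdot z)$, where $\psi\cdot z$ is the contraction of one of the symmetric factors with $z$. For fixed $(u,v)$ we therefore have

$$\mathbb E_G\big[(\partial_zf)^TT\,\partial_zf\big]=\sum_{j\ge1}j\cdot j!\;\psi_j^T\big(T\otimes zz^T\otimes I^{\otimes(j-1)}\big)\psi_j=\sum_{j\ge1}j!\;\psi_j^T\big(T\otimes\Gamma_j(zz^T)\big)\psi_j.$$

Average over $(u,v)$, apply Proposition 4.1, and use $\mathbb E\|f\|_2^2=\sum_jj!\,\|\psi_j\|_2^2$. □

**Theorem 4.1** *There are absolute constants $c_1$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $K\subset\mathbb B$ has an $(m,N)$-formulation, and that (4) holds. Then*

$$w(K)^2\le c_1n^3\Big(\frac{\sqrt m}{\epsilon n}+\frac1{\log n}\Big).$$

**Proof.** Since $w(K)\le\mathbb E\|G\|_*\le n^{3/2}$, we may assume that $m<n^2$.

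Let $H=\mathcal L(G_{\mathcal F})$ and $\mu_k=\mathbb E\|H^k\|_F^2$, so that $\mu_0\le N$. Let $p=\lceil n/\omega\rceil$. Then $\log N\le p\le2n/\omega$. Fix $1\le k\le p$, and put $R=H^{k-1}$ and $R'=H^k$. The definition of $\mathcal L$, followed by Gaussian integration by parts, gives

$$\mu_k=\mathbb E\,\mathrm{Tr}(R'HR)=n^2\,\mathbb E\big[(G_{\mathcal F}\bullet z)\,\mathrm{Tr}(R'DR)\big]=n^2\,\mathbb E\,\mathrm{Tr}\big((\partial_zR')\,D\,R+R'\,D\,\partial_zR\big).$$

Because $-T\preceq D\preceq T$, any two $N\times N$ matrices $B,B'$ satisfy

$$|\mathrm{Tr}(B^TDB')|\le\mathrm{Tr}(B^TTB)^{1/2}\,\mathrm{Tr}(B'^TTB')^{1/2}.$$

We apply this to both terms, and then use the Cauchy–Schwarz inequality for the expectation. The factors with a derivative are bounded by Lemma 4.3. For the other factors we use $\mathbb E\,T\preceq I$ and the independence of $G$ and $(u,v)$. The result is

$$\mu_k\le2n^2\sqrt{\kappa/n}\,\sqrt{\mu_k\mu_{k-1}},\qquad\text{so that}\qquad \mu_k\le4\kappa n^3\mu_{k-1}.$$

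Consequently

$$\mathbb E\|H\|_2\le\mu_p^{1/(2p)}\le2N^{1/(2p)}\sqrt\kappa\,n^{3/2}\le2\sqrt{e\kappa}\,n^{3/2}.$$

Now split $G=G_{\mathcal F}+(G-G_{\mathcal F})$. For the first part we use (12) and $\mathbb E[G_{\mathcal F}\bullet X_0]=0$. For the second we use (10) and the bound $\|X\|_F\le\sqrt n$ on $K$. This gives

$$w(K)\le8\,\mathbb E\|H\|_2+\sqrt{mn}\le\big(16\sqrt{e\kappa}+\sqrt\eta\big)\,n^{3/2}.$$

The theorem follows, since $\kappa=72\eta/\epsilon$, and (4) implies that $\omega^{-1/8}/\epsilon\le1/\log n$. □

## 5 Linear SDP with an upper bound

We return to the feasible set $\Phi$ of (1). The next theorem covers exact formulations, for which $K=\Phi$ and $\rho=1$, as well as relaxations.

**Theorem 5.1** *Let $0<\delta\le1/2$ and $\rho\ge1$, and let $n$ be sufficiently large in terms of $\delta/\rho$. Suppose that $U\succ0$, that $m_0\le n^2/4$, and that some $\bar X\in\Phi$ satisfies $\delta U\preceq\bar X\preceq(1-\delta)U$. Let*

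$$\Phi\subset K\subset\{X\in\mathcal S^n:-\rho U\preceq X\preceq\rho U\}.$$

*If $K$ has an $(m,N)$-formulation and (4) holds, then*

$$m\ge c\,(\delta/\rho)^4\,\epsilon^2n^2.$$

**Proof.** After the congruence $X\mapsto U^{-1/2}XU^{-1/2}$ we may take $U=I$. Then $K/\rho\subset\mathbb B$.

Let $G'$ be the orthogonal projection of $G$ onto $\ker\mathcal A\subset\mathcal S^n$. This subspace has dimension $d\ge n(n+1)/2-n^2/4\ge n^2/4+1$. The matrix $\bar X+\delta G'/\|G'\|_2$ lies in $\Phi$. Hence

$$w(K)\ge\delta\,\mathbb E\frac{\|G'\|_F^2}{\|G'\|_2}\ge\delta\,\frac{(\mathbb E\|G'\|_F)^2}{\mathbb E\|G'\|_2}\ge\delta\,\frac{d-1}{2\sqrt n}\ge\frac\delta8\,n^{3/2}.\tag{16}$$

Here we used the Cauchy–Schwarz inequality, the bound $\mathrm{Var}\,\|G'\|_F\le1$, and $\mathbb E\|G'\|_2\le\mathbb E\|G\|_2\le2\sqrt n$.

Theorem 4.1, applied to $K/\rho$, now gives

$$\frac{\delta^2}{64\rho^2}\le c_1\Big(\frac{\sqrt m}{\epsilon n}+\frac1{\log n}\Big).$$

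For large $n$ the term $c_1/\log n$ is at most half of the left-hand side, and the bound follows. □

Passing to the polar turns equations into auxiliary variables. Let $\mathbb B_*$ be the unit ball of the nuclear norm in $\mathbb R^{n\times n}$.

**Corollary 5.1** *Let $\rho\ge1$, and let $n$ be sufficiently large in terms of $\rho$. Let $F:\mathbb R^{n\times n}\times\mathbb R^m\to\mathcal S^N$ be affine, and suppose that*

$$P=\{C:\ F(C,y)\succeq0\text{ for some }y\}\quad\text{satisfies}\quad \mathbb B_*\subset P\subset\rho\,\mathbb B_*.$$

*If (4) holds with $N+1$ in place of $N$, then $m+1\ge c\,\rho^{-4}\epsilon^2n^2$.*

**Proof.** Let $\Sigma=\{(C,y):F(C,y)\succeq0\}$. Since $0$ is interior to $P$, some point $(0,y_0)$ lies in the relative interior of $\Sigma$. The affine hull of $\Sigma$ projects onto $\mathbb R^{n\times n}$. It can therefore be parametrized by $C$ and a vector $y'$ of at most $m$ variables, with $(0,y_0)$ as the origin.

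On this hull, every value of $F$ vanishes on the kernel of $F(0,y_0)$. After removing that kernel and applying a congruence, we may assume that $F=I-F_1(C)-F_2(y')$ with $F_1,F_2$ linear. Strong duality then gives

$$P^\circ=\{F_1^T(Z):\ Z\succeq0,\ F_2^T(Z)=0,\ \mathrm{Tr}\,Z\le1\}.$$

So $P^\circ$ has a formulation with at most $m+1$ equations and order at most $N+1$. Moreover $\rho^{-1}\mathbb B\subset P^\circ\subset\mathbb B$. As in (16), $w(\mathbb B)\ge(n^2-1)/(2\sqrt n)$. Theorem 4.1 completes the proof. □

**Remark 5.1** *(a) Minimizing the sum of the $q$ largest eigenvalues of $\mathcal A^Ty-C$ leads to the feasible set $\{X:\mathcal A(X)=0,\ \mathrm{Tr}\,X=q,\ 0\preceq X\preceq I\}$; see [1] and [18, Section 6]. Theorem 5.1 applies with $\bar X=(q/n)I$ whenever $\mathcal A(I)=0$, $\delta n\le q\le(1-\delta)n$, and there are at most $n^2/4$ equations.*

*(b) One may also pass (1) to a solver in dual form, with $X$ an affine function of the dual vector. That vector then has at least $\dim\Phi\ge n^2/4$ components, so the Schur complement matrix is again large.*

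*(c) Theorem 5.1 bounds the dimension of a linear system, not the time needed to solve it. The method of [18] reduces the Newton equations of (1) to a system of order $m_0$ by inverting a sum of two symmetrized Kronecker products. Under the hypotheses of the theorem, with $\epsilon$ and $\delta$ fixed and $m_0=o(n^2)$, no choice of formulation gives a Schur complement matrix that small.*

## 6 The quadratic term $X\bullet(UXU)$

The conversion of a quadratic SDP in [18, Section 2] represents the set $\{(X,t):X\succeq0,\ X\bullet(UXU)\le t\}$ with about $n^2/2$ equations. Adding the equation $t=1$ to any formulation of this set gives a formulation of

$$K_U=\{X\in\mathcal S^n_+:\ X\bullet(UXU)\le1\}.$$

For $U=I$ this set has width at most $n$, so Theorem 4.1 gives no information. We use certificates for objectives of high rank instead. The resulting bound loses a polylogarithmic factor when $N$ is polynomial in $n$. Proposition 2.1(c) shows that some dependence on $N$ is necessary.

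**Theorem 6.1** *Let $U\succ0$ and $N\ge3$. Every $(m,N)$-formulation of $K_U$ satisfies $m\ge c\,n^2/\log^4N$.*

**Proof.** After a congruence we may take $U=I$. In the notation of Section 3, every $M\succeq0$ then has $h(M)=\|M\|_F$ and $h(-M)=0$. Set

$$s=\lceil36\log^2N\rceil,\qquad k=\lfloor n/(576s)\rfloor.$$

If $k=0$, the claim follows from $m\ge1$. So assume that $k\ge1$.

Let $P$ be a uniformly random orthogonal projector of rank $k$. Put $S=S(-P)$ and $T=S+S(P)$. Then $S\bullet Z=P\bullet\pi(Z)$ for feasible $Z$. Also $0\preceq S\preceq T$ and $T/\sqrt k\in\mathcal D$.

For each $Y\in\mathcal D$, the set $Y+\mathcal D$ occupies at least a fraction $2^{-m}$ of the volume of $2\mathcal D$, and all its elements dominate $Y$. Averaging over $2\mathcal D$, we find a fixed $T_1\in2\mathcal D$ for which the event

$$\Omega=\{T\preceq\sqrt k\,T_1\}$$

has probability at least $2^{-m}$.

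Let $M=\mathbb E[P\mid\Omega]$. By Lemma 3.1(a), we can write $\mathbb E[S\mid\Omega]+S(M)=\|M\|_F\,T_2$ with $T_2\in\mathcal D$. Let $\bar T=T_1+T_2$, so that $\ell(\bar T)\le3$.

Draw $P_1,\dots,P_s$ independently from the law of $P$ given $\Omega$, and let $S_i$ be $S(-P_i)$ scaled by $\bar T$. Then $0\preceq S_i\preceq\sqrt k\,I$ and $\mathbb E\,S_i\preceq\|M\|_FI$. For independent matrices $0\preceq S_i\preceq LI$ of order at most $N$, the matrix Chernoff inequality [19, Theorem 5.1.1] states that

$$\mathbb E\Big\|\sum_iS_i\Big\|_2\le(e-1)\Big\|\sum_i\mathbb E\,S_i\Big\|_2+L\log N.$$

On the other hand, $P_i\bullet P_{i'}\ge0$ for all $i,i'$, so Lemma 3.1(c) gives

$$\sqrt{sk}\le\Big\|\sum_iP_i\Big\|_F=\sup_{Z\ \mathrm{feasible}}\sum_iS(-P_i)\bullet Z\le3\Big\|\sum_iS_i\Big\|_2.$$

Thus $\sqrt{sk}\le6s\|M\|_F+3\sqrt k\log N$. By the choice of $s$,

$$\|M\|_F\ge\tfrac1{12}\sqrt{k/s}.\tag{17}$$

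It remains to bound $\|M\|_F$ from above. Let $B=M/\|M\|_F$ and $\xi=B\bullet P$. Then

$$\mathbb E[\xi\mid\Omega]=\|M\|_F,\qquad \mathbb E\,\xi=\frac kn\,\mathrm{Tr}\,B\le\frac k{\sqrt n}\le\tfrac1{24}\sqrt{k/s}.$$

Write $P=OP_0O^T$ with $P_0$ fixed and $O$ uniform on $SO(n)$. Then $\xi$ is a 2-Lipschitz function of $O$ in the Frobenius norm. Concentration on $SO(n)$ [20, Section 5.2] gives $\mathbb E\,e^{t(\xi-\mathbb E\xi)}\le e^{c_2t^2/n}$. By Jensen's inequality, for every $t>0$,

$$t\,\big(\mathbb E[\xi\mid\Omega]-\mathbb E\,\xi\big)\le m\log2+c_2t^2/n.$$

Taking $t=\sqrt{mn}$ and comparing with (17), we obtain $\sqrt{k/s}\le c_3\sqrt{m/n}$. Since $k\ge n/(1152s)$, it follows that $m\ge c_4n^2/s^2$, and $s\le37\log^2N$ gives the result. □

## 7 Conclusions and future research

For instances of (1) with a well-centered feasible point and at most $n^2/4$ equations, the large Schur complement matrix of the slack formulation cannot be avoided by remodeling. Every objective-independent formulation of order at most $\exp(n^{1-\epsilon})$, for fixed $\epsilon>0$, has $\Omega(n^2)$ equations. One extra equation suffices at order $2^n$, so the exponent of $n$ in this threshold is sharp.

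Three questions remain open. First, our results for (1) do not cover the range $n/\log^{16}n<\log N<n\log2$. Second, we do not know the best dependence on $\rho$ in Theorem 5.1. Third, we have not removed the logarithmic factor from Theorem 6.1. It would be interesting to know whether the quadratic term also needs $\Omega(n^2)$ equations in every formulation of order $\exp(n^{1-\epsilon})$.
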